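\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\cS}{\mathcal S}\newcommand{\cJ}{\mathcal J}\newcommand{\cH}{\mathcal H}
\newcommand{\cW}{\mathcal W}\newcommand{\cF}{\mathcal F}\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}\newcommand{\cE}{\mathcal E}
\newcommand{\EE}{\mathbb E}\newcommand{\PP}{\mathbb P}
\newcommand{\T}{^{\mathrm T}}\newcommand{\F}{_{\mathrm F}}\newcommand{\tr}{\operatorname{tr}}
\newcommand{\bx}{\boldsymbol x}\newcommand{\by}{\boldsymbol y}\newcommand{\bz}{\boldsymbol z}
\newcommand{\be}{\boldsymbol e}\newcommand{\bu}{\boldsymbol u}\newcommand{\bv}{\boldsymbol v}
\newcommand{\bff}{\boldsymbol f}\newcommand{\bmu}{\boldsymbol\mu}
\newcommand{\bth}{\boldsymbol\theta}\newcommand{\bphi}{\boldsymbol\phi}

\title{The Exact Noise Threshold of\\ Simultaneous Orthogonal Matching Pursuit}
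\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Simultaneous orthogonal matching pursuit (SOMP) estimates the common support of $K$ sparse signals from noisy measurements. Known correlation bounds guarantee its success only above a signal-to-noise ratio (SNR) of order one, however large $K$ is. This paper determines the SNR that SOMP actually requires, with its exact constant, for random atoms and Gaussian coefficients of arbitrary dynamic range. The support size $s$ may be any fixed fraction, below one, of the number $m$ of measurements, and $s$ and $K$ need only be large compared with the logarithm of the number of atoms. The threshold decreases as $K^{-1/2}$ until $K$ is of order $m^2/s$, and then stops at an explicit SNR wall. The corresponding threshold for arbitrary decoders is also determined. It has no wall, and a greedy algorithm attains it: the $\ell_2$ version of SOMP with renormalized projected atoms. The results cover the $\ell_1$ and $\ell_2$ metrics, unequal noise variances, and weighted measurement vectors.
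\end{abstract}

\section{Introduction}

When several sparse signals share a support, processing their measurements jointly should average out the noise. Simultaneous orthogonal matching pursuit (SOMP) \cite{tgs} is the standard greedy algorithm for this task. Determe, Louveaux, Jacques, and Horlin \cite{corr,noise,ns} studied how much noise it tolerates, and found evidence of an SNR floor that no number of measurement vectors overcomes. This paper computes the noise threshold of SOMP, locates that floor, and compares both with the best that any decoder can do.

\subsection{Signal model}

We observe $K$ measurement vectors
\[
Y=(\by_1,\dots,\by_K)=\Phi X+E,\qquad \by_k=\Phi\bx_k+\be_k .
\]
The columns $\bphi_j$ of $\Phi\in\mathbb R^{m\times n}$, called atoms, are independent and uniform on the unit sphere. The rows of $X$ vanish outside a set $\cS$ of size $s$, whose atoms are called correct. As in \cite{grsv,er}, $X_{j,k}\sim\mathcal N(0,a_j)$ for $j\in\cS$. The \emph{powers} $a_j$ are deterministic and otherwise arbitrary, and $a_{\min}:=\min_{j\in\cS}a_j$. As in \cite{noise}, $\be_k\sim\mathcal N(0,\sigma_k^2I)$. All these variables are independent.

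The algorithms use weights $w_k\ge0$ with $\sum_kw_k=1$. All parameters depend on $n\to\infty$, and we assume throughout that, for some fixed $c_0>0$,
\begin{equation}\label{eq:A}
n\ge 2s,\quad s\le(1-c_0)m,\quad \log n=o(\min(s,K)),\quad c_0\le\sigma_k\le \frac1{c_0},\quad w_k\le\frac1{c_0K}.
\end{equation}

\textit{Conventions:} We set $L:=\log n$ and $g_k:=\sigma_k^{-2}$. Sets select columns as subscripts and rows as superscripts. The Euclidean and spectral norms are written $\|\cdot\|$, and $c,C$ denote positive constants independent of $n$. An event holds w.h.p.\ if its probability tends to one, and w.o.p.\ if its probability is $1-O(n^{-10})$. All $o(\cdot)$ bounds are deterministic. Our statements concern arbitrary sequences of parameters. We may therefore pass to subsequences along which a given ratio either tends to zero or stays bounded below, and error terms are uniform over any family that satisfies the hypotheses uniformly.

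\subsection{Simultaneous pursuit algorithms}

Algorithm 1 has two parameters, $p\in\{1,2\}$ and $\chi\in\{0,1\}$.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textsc{Algorithm 1:} SOMP ($\chi=1$) and normalized SOMP ($\chi=0$)

\smallskip
Set $\cS_0=\emptyset$. For $t=0,\dots,s-1$:
\begin{enumerate}
\item Let $Q_t$ be the orthogonal projector onto the complement of the range of $\Phi_{\cS_t}$.
\item Pick $j_t\notin\cS_t$ maximizing
$\;\|Q_t\bphi_j\|^{-p(1-\chi)}\sum_{k}w_k\,|\langle\bphi_j,Q_t\by_k\rangle/\sigma_k|^p$.
\item Set $\cS_{t+1}=\cS_t\cup\{j_t\}$.
\end{enumerate}
Return $\cS_s$.
\end{minipage}}
\end{center}

The algorithm \emph{succeeds} if $\cS_s=\cS$. The usual $p$-SOMP corresponds to $\chi=1$ and $w_k\propto\sigma_k^p$, and $p=1$ is the version of \cite{tgs,corr,noise}. Other weights give the noise-stabilized SOMP of \cite{ns}. For $p=2$, the normalized algorithm is known as simultaneous orthogonal least squares, or order recursive matching pursuit \cite{cotter}.

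\subsection{Contribution and its connection with the correlation lower bound}

Let $\nu_1:=\pi-2$, $\nu_2:=1$, $b:=1-s/m$, $\bar g:=\sum_kw_kg_k$, and
\begin{equation}\label{eq:gamma}
\tau^2:=2\nu_p\|w\|^2+\frac{2\chi s}{m(m-s)},\qquad
\gamma:=\frac{\tau\,(\sqrt{2\log n}+\sqrt{2\log s})}{b\,\bar g}.
\end{equation}
We prove that $\gamma$ is the noise threshold of SOMP. For any fixed $\varepsilon>0$, SOMP succeeds w.h.p.\ for all powers with $a_{\min}\ge(1+\varepsilon)\gamma$ (Theorem~\ref{thm:up}), and fails w.h.p.\ for some powers with $a_{\min}\ge(1-\varepsilon)\gamma$ (Theorem~\ref{thm:low}). For the usual $p$-SOMP and a common noise variance $\sigma^2$, the threshold is
\begin{equation}\label{eq:main}
\frac{\gamma}{\sigma^2}=\frac{2(\sqrt{\log n}+\sqrt{\log s})}{1-s/m}\;\sqrt{\frac{\nu_p}{K}+\frac{s}{m(m-s)}} .
\end{equation}
The last term does not decrease with $K$. The resulting wall is also present for signals without dynamic range (Theorem~\ref{thm:flat}). Normalization deletes this term, and no decoder improves on normalized $2$-SOMP (Theorem~\ref{thm:it}).

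The analysis of \cite{corr,noise} bounds the best correct metric from below without noise, and then subtracts the full mean of the noise. We instead bound this metric in the presence of noise, sharply and for all possible sets of remaining atoms (Lemma~\ref{lem:correct}). The mean of the noise then cancels between correct and incorrect atoms.

\subsection{Outline \& related work overview}

Section~\ref{sec:contrib} contains the results and their proofs. Section~\ref{sec:rel} recalls the closest earlier guarantee, and Section~\ref{sec:disc} discusses several regimes. From \cite{tg,fr} we borrow the \emph{genie run}, that is, the algorithm restricted to the correct atoms, which is independent of the incorrect ones. The union bound over subsets of $\cS$ appears in \cite{grsv,er,noise}, where it costs a factor exponential in $s$. We offset this factor by treating many atoms at once.

\section{Contribution}\label{sec:contrib}

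\subsection{Preliminaries}

We divide $\by_k$ by $\sigma_k$. From now on, $E$ is thus a standard Gaussian matrix and $X_{j,k}=\sqrt{a_j}\,\Xi_{j,k}$ with $\Xi_{j,k}\sim\mathcal N(0,g_k)$. For $Z\sim\mathcal N(0,1)$ and $c_p:=\EE|Z|^p$, define
\[
N(\by):=\Big(\sum_kw_k|y_k|^p/c_p\Big)^{1/p}\le\frac{C\|\by\|}{\sqrt K},\qquad
\Lambda(\alpha):=\Big(\sum_kw_k(1+g_k\alpha)^{p/2}\Big)^{2/p}.
\]
The function $\Lambda^{p/2}$ is concave, $c\le\Lambda'\le C$, and $\Lambda(\alpha)=1+\bar g\alpha+O(\alpha^2)$. Differentiating twice gives
\begin{equation}\label{eq:shift}
0\le 1+p\mu^2/2-\EE|Z+\mu|^p/c_p\le C\min(\mu^2,\mu^4).
\end{equation}
By \eqref{eq:A}, $\tau\asymp K^{-1/2}+\chi\sqrt s/m$ and $\gamma\asymp\tau\sqrt L\to0$.

Let $\cJ\subseteq\cS$, of size $r$, be a fixed set of atoms yet to be picked. Let $Q$ project onto the orthogonal complement of the range of $\Phi_{\cS\setminus\cJ}$, which has dimension $d=m-s+r$, and let $b_r:=d/m$. For $j\notin\cS\setminus\cJ$, write
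\[
\bu_j:=Q\bphi_j=\sqrt{B_j}\,\bth_j,\quad \|\bth_j\|=1,\quad \beta_j:=B_j/b_r-1,\quad
\bv_j:=(1+\beta_j)^{\chi/2}\bth_j .
\]
The matrices with these columns are $U$, $\Theta$, and $V$. Given $Q$, all the $B_j$ and $\bth_j$ are independent, $B_j\sim\mathrm{Beta}(\frac d2,\frac{m-d}2)$, and $\bth_j$ is uniform on the unit sphere of the range of $Q$. When $\cS_t=\cS\setminus\cJ$, Algorithm 1 maximizes the \emph{metric}
\[
M_j^{\cJ}:=N(Y\T\bv_j)^2 .
\]
The index $0$ denotes a generic incorrect atom, and $\PP'$, $\EE'$ refer to this atom alone.

Besides Bernstein's inequality and standard bounds on random matrices \cite{versh}, and the G\"artner--Ellis theorem \cite{dz}, we use three tools.
\begin{itemize}
\item \emph{Concentration} \cite{ledoux}. A $1$-Lipschitz function of a standard Gaussian array is within $C\sqrt x$ of its mean with probability at least $1-2e^{-x}$. For independent uniform points on unit spheres of dimension at least $cm$, the bound is $C\sqrt{x/m}$.
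\item \emph{The Maurey--Pisier inequality} \cite{pisier}. For a locally Lipschitz function $f$ of a standard Gaussian vector, $\EE e^{f-\EE f}\le\EE e^{\pi^2\|\nabla f\|^2/8}$.
\item \emph{Anderson's inequality} \cite{anderson}. Decreasing the covariance of a centered Gaussian vector does not decrease the probability of a symmetric convex set.
\end{itemize}
Let $\cG$ be the intersection of the following events, each of which holds w.o.p.
\begin{itemize}
\item[(G1)] The eigenvalues of $\Phi_\cS\T\Phi_\cS$ lie in a fixed interval $[c_1,C_1]$ with $c_1>0$. The same then holds for $U_\cJ\T U_\cJ$, for every $\cJ$ \cite[Lemma 5]{cw}.
\item[(G2)] $\|E\|^2\le C(K+m)$, and $\|\Xi^\cH\|^2\le C(K+|\cH|\log(es/|\cH|))$ for all nonempty $\cH\subseteq\cS$.
\item[(G3)] $\sum_kw_k[\Xi_{j,k}^2-(C_1/c_1)^2(\Xi_{j,k}-\hat\Xi_{j,k})^2]\ge\bar g/2$ for all $j\in\cS$, where $\hat\Xi$ is $\Xi$ with its entries clipped at a large constant.
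\end{itemize}

\begin{lem}\label{lem:geo}
Fix $\cJ$.
(i) If $\lambda=o(m)$, then $\log\EE e^{\lambda\beta_j}=(1+o(1))\lambda^2(s-r)/(md)$.
(ii) Consider $h=o(m)$ atoms, and let $h\le x=O(m)$. Outside an event of probability $Ce^{-x}$,
\[
\|V\|\le C,\qquad \textstyle\sum_j\beta_j^2\le Cx/m,\qquad \|V\T V-I\|\F^2\le C(h^2+x)/m .
\]
\end{lem}
\begin{proof}
(i) Integration by parts gives $\EE[(B-b_r)f(B)]=\frac2m\EE[B(1-B)f'(B)]$. Let $\EE_\lambda$ be the expectation tilted by $e^{\lambda B}$, and let $v=\EE_\lambda B(1-B)$. Taking $f=e^{\lambda B}$ and $f=(B-b_r)e^{\lambda B}$ yields $\EE_\lambda(B-b_r)=2\lambda v/m=o(v)$ and $\EE_\lambda(B-b_r)^2=o(v)$. Expanding $B(1-B)$ around $b_r$ then gives $v=(1+o(1))b_r(1-b_r)$. It remains to integrate in $\lambda$ and rescale by $b_r$.

(ii) The functions $\|\Theta\|$ and $(\sum_j\beta_j^2)^{1/2}$ are $C$-Lipschitz, with means $O(1)$ and $O(\sqrt{h/m})$. The Frobenius distance from $\Theta$ to the matrices with orthonormal columns is $1$-Lipschitz. It is at most $\|\Theta\T\Theta-I\|\F$, whose mean is at most $h/\sqrt d$. We conclude by concentration and $\|V-\Theta\|\F^2\le\sum_j\beta_j^2$.
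\end{proof}

The next lemma shows that an average of $h$ metrics deviates as if they were independent, each with variance $\tau^2$. The covariance need only be close to the identity in Frobenius norm.

\begin{lem}\label{lem:joint}
Fix $\cJ$ and $h$ atoms, and let $\bar\beta$ be the average of their $\beta_j$. Suppose that, given a $\sigma$-field $\cF$ that determines these atoms, $T\in\mathbb R^{h\times K}$ has independent columns $\mathcal N(\bmu_k,\Sigma_k)$. Let $\cE\in\cF$ be an event on which
\[
\max_k\|\Sigma_k\|\le C,\qquad \max_k\|\Sigma_k-I\|\F^2=o(h),\qquad \textstyle\sum_kw_k\|\bmu_k\|^2=o(h).
\]
Put $\bar M=h^{-1}\sum_jN(T^{\{j\}})^p$ and $D=\frac2p(\bar M-\EE[\bar M|\cF])+\chi\bar\beta$. If $0<\ell=o(\min(s,K))$, then, for either sign,
\[
\PP\big(\cE,\ \pm D\ge(1+o(1))\tau\sqrt{2\ell}\,\big)\le e^{-h\ell}.
\]
\end{lem}
\begin{proof}
Let $\varphi(\by)=\|\by\|_p^p/c_p$. Write one column as $\by=\bz+\Omega\bz+\bmu$, with $\bz$ standard Gaussian and $\Omega=\Sigma^{1/2}-I$, so that $\|\Omega\|\F\le\|\Sigma-I\|\F$. The function $f(\bz)=\varphi(\by)-\varphi(\bz)$ has gradient $\Sigma^{1/2}(\nabla\varphi(\by)-\nabla\varphi(\bz))+\Omega\nabla\varphi(\bz)$. The signs of $y_i$ and $z_i$ differ only if $|z_i|\le|y_i-z_i|$. Hence, for both values of $p$ and any $\delta\in(0,1)$,
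\[
\|\nabla f\|^2\le C\big(\#\{i:|z_i|\le\delta\}+\delta^{-2}\|\Omega\bz\|^2+\delta^{-2}\|\bmu\|^2+\|\Omega\nabla\varphi(\bz)\|^2\big).
\]
A vector $\bz'$ with independent centered $C$-subgaussian entries satisfies $\EE e^{t\|\Omega\bz'\|^2}\le e^{Ct\|\Omega\|\F^2}$ for $0\le t\le c/\|\Omega\|^2$. For fixed $\delta$ and $t\to0$, the inequalities of Maurey--Pisier and H\"older therefore give
\[
\log\EE e^{t(f-\EE f)}\le Ct^2\big(\delta h+\delta^{-2}(\|\Omega\|\F^2+\|\bmu\|^2)\big).
\]
Next, $\varphi(\bz)$ is a sum of $h$ i.i.d.\ subexponential variables of variance $p^2\nu_p/2$. H\"older's inequality with exponents $1+\eta$ and $1+1/\eta$, and $\delta=\eta^2$, gives for each fixed $\eta\in(0,1)$
\[
\log\EE e^{t(\varphi(\by)-\EE\varphi(\by))}\le t^2\big[(p^2\nu_p/4+C\eta)h+C\eta^{-5}(\|\Omega\|\F^2+\|\bmu\|^2)\big].
\]
Let $\lambda=\sqrt{2\ell}/\tau$, so that $\lambda\max_kw_k\to0$ and $\chi\lambda=o(m)$. We apply the last bound to column $k$ with $t=\pm2\lambda w_k/p$, sum over $k$, and then use Lemma~\ref{lem:geo}(i). Since $\eta$ is arbitrary, $\EE[1_\cE e^{\pm\lambda hD}]\le e^{(1+o(1))h\lambda^2\tau^2/2}$. Markov's inequality concludes the proof.
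\end{proof}

\subsection{Success above the threshold}

In the next two lemmas, we fix $\cH\subseteq\cJ$ and $a>0$ such that $a_j\ge a$ on $\cH$ and $a_j\le a$ on $\cJ\setminus\cH$. We set
\[
\bar\alpha:=\frac1m\sum_{j\in\cJ\setminus\cH}a_j\le a,\qquad \Pi:=\sum_{j\in\cJ\setminus\cH}a_j\bu_j\bu_j\T .
\]
On (G1), $\|\Pi\|\le Ca$. The variable $\tr\Pi$ has mean $d\bar\alpha$ and is $2a\sqrt r$-Lipschitz in $\Phi_\cJ$. Thus, for any $x=O(m)$,
\begin{equation}\label{eq:trace}
\tr\Pi/d=\bar\alpha+o(a)\quad\text{with probability at least }1-2e^{-x}.
\end{equation}

\begin{lem}[Noisy correlation lower bound]\label{lem:correct}
Let $1\le h=|\cH|=o(m)$ and $h\le x=O(s)$. Assume that $x/h=o(\min(s,K))$ and $\tau\sqrt{x/h}=O(a)$. On (G1), outside an event of probability $Ce^{-x}$,
\[
\max_{j\in\cH}M_j^\cJ\ge\Lambda(\bar\alpha+b_ra)-\tau\sqrt{2x/h}-o(a).
\]
\end{lem}
\begin{proof}
Given $\Phi$, the set of $Y$ for which the maximum is below a given level is symmetric and convex. By Anderson's inequality, we may assume that $a_j=a$ on $\cH$. Given $\Phi$, the variance of $\langle\bth_j,\by_k\rangle$ is at least $1+g_k\alpha_j$, where $\alpha_j:=aB_j+\bth_j\T\Pi\bth_j\le Ca$.

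The matrix $\Pi$ is independent of $\Theta_\cH$ given $Q$. As a function of $\Theta_\cH$, the sum $\sum_{j\in\cH}|\bth_j\T\Pi\bth_j-\tr\Pi/d|$ is $Ca\sqrt h$-Lipschitz and has mean at most $Cah/\sqrt m$. With \eqref{eq:trace} and Lemma~\ref{lem:geo}(ii), we obtain $h^{-1}\sum_{j\in\cH}|\alpha_j-\bar\alpha-b_ra|=o(a)$ outside an event of probability $Ce^{-x}$. The average $\bar M$ of the $(M_j^\cJ)^{p/2}$ over $\cH$ satisfies
\begin{equation}\label{eq:mean}
\EE[\bar M|\Phi]\ge h^{-1}\textstyle\sum_{j\in\cH}(1+\beta_j)^{\chi p/2}\Lambda(\alpha_j)^{p/2}.
\end{equation}

Suppose that $a\ge c$. The right-hand side is $(1+o(1))\Lambda(\bar\alpha+b_ra)^{p/2}$. Moreover, $\bar M^{1/p}$ is $C\sqrt{a/(hK)}$-Lipschitz in $(\Xi,E)$. Since $x=o(hK)$, concentration gives the claim.

Suppose that $a\to0$. Since $\sqrt{1+\beta}\ge1+\beta/2-\beta^2/2$, the right-hand side of \eqref{eq:mean} is at least
\[
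1+\tfrac p2\big(\chi\bar\beta+\bar g(\bar\alpha+b_ra)\big)-C\chi x/(hm)-o(a).
\]
Here $\chi x/(hm)\le C\tau\sqrt{x/h}\sqrt{x/(hs)}=o(a)$. The covariances of the columns of $V_\cH\T Y$ are within $Ca$ of $V_\cH\T V_\cH$ in spectral norm. Hence Lemma~\ref{lem:joint} applies with $\ell=x/h$, and the claim follows from $\max_jM_j^\cJ\ge\bar M^{2/p}\ge1+\frac2p(\bar M-1)$.
\end{proof}

For the incorrect atoms, we bound a high moment of the conditional error probability. This will reduce the cost of the union bound over $\cJ$ from $2^s$ to $2^{s/q}$.

\begin{lem}\label{lem:wrong}
(i) Let $R_0=U_{\cJ\setminus\cH}X^{\cJ\setminus\cH}$ and $R_1=R_0+QE$. On $\cG$, outside an event of probability $Ce^{-2s}$, the following holds with $\PP'$-probability $1-O(n^{-10})$:
\[
N(R_1\T\bth_0)^2\le\Lambda(\bar\alpha)+o(1+a),\qquad \textstyle\sum_kw_k(R_0\T\bth_0)_k^2\le\bar g\bar\alpha+o(a).
\]
(ii) Let $0\le\Delta\to0$ and $L\le\ell\le3L$, and let $q=O(s/L)$ be a positive integer. There is a number $t=1+\Delta+\tau\sqrt{2\ell}+o(\Delta+\gamma)$ such that
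\[
\rho:=\PP'\big(\textstyle\sum_kw_k\langle\bth_0,\Phi\bx_k\rangle^2\le\Delta,\ M_0^\cJ\ge t\big)
\quad\text{satisfies}\quad(\EE\rho^q)^{1/q}\le2e^{-\ell}.
\]
\end{lem}
\begin{proof}
(i) Fix $\Phi_\cS$ in (G1). The function $\EE'N(R_1\T\bth_0)$ is $C\sqrt{(1+a)/(Km)}$-Lipschitz in $(\Xi,E)$. By Jensen's inequality, its mean is at most $\Lambda(\tr\Pi/d)^{1/2}$. By concentration and \eqref{eq:trace}, it is at most $\Lambda(\bar\alpha)^{1/2}+o(\sqrt{1+a})$ outside an event of probability $Ce^{-2s}$. On $\cG$, $\|R_1\|^2\le C(1+a)(K+m)$. Concentration in $\bth_0$ thus adds at most $C\|R_1\|\sqrt{L/(Km)}=o(\sqrt{1+a})$. The second bound has the same proof, with $p=2$ and with $a$ in place of $1+a$.

(ii) The moment $\EE\rho^q$ is the probability that $q$ independent incorrect atoms all satisfy both conditions. Apply Lemma~\ref{lem:geo}(ii) to them with $x=4qL$, and let $\cF$ be generated by these atoms, $\Phi_\cS$, and $X$. Let $\cE$ be the event that the conclusion of that lemma holds and that all $q$ atoms satisfy the first condition. On $\cE$, the matrix $V\T Y$ satisfies the hypotheses of Lemma~\ref{lem:joint}, $\bar\beta=o(1)$, and \eqref{eq:shift} gives
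\[
\EE[\bar M|\cF]\le(1+\chi p\bar\beta/2)(1+p\Delta/2).
\]
If all $q$ metrics are at least $t$, then $D\ge t-1-\Delta-o(\Delta+\gamma)$. For a suitable $t$ of the stated form, Lemma~\ref{lem:joint} yields $\EE\rho^q\le e^{-q\ell}+Ce^{-4qL}$.
\end{proof}

\begin{thm}\label{thm:up}
Let $p\in\{1,2\}$, $\chi\in\{0,1\}$, and $\varepsilon>0$. For any powers with $a_{\min}\ge(1+\varepsilon)\gamma$, Algorithm 1 succeeds w.h.p.
\end{thm}
\begin{proof}
We may assume that $\varepsilon\le1/2$. Set
\[
x_r=(1+\varepsilon)r\log(es/r)\le2s,\qquad \ell_r=(1+\varepsilon)\log(nr),\qquad q=\lceil2s/(\varepsilon L)\rceil .
\]
We claim that, for large $n$ and every $\cJ$ of size $r\ge1$, there are a number $t_\cJ$ and an event $\cG_\cJ\subseteq\cG$, determined by $(\Phi_\cS,X,E)$, such that
\begin{equation}\label{eq:claim}
\PP(\cG\setminus\cG_\cJ)\le Ce^{-x_r},\qquad \max_{j\in\cJ}M_j^\cJ>t_\cJ\ \text{on }\cG_\cJ,\qquad
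(\EE\rho_\cJ^q)^{1/q}\le3e^{-\ell_r},
\end{equation}
where $\rho_\cJ:=1_{\cG_\cJ}\PP'(M_0^\cJ\ge t_\cJ)$.

The claim implies the theorem. All the $\cG_\cJ$ hold w.h.p., because $\sum_r\binom sre^{-x_r}\le\sum_r(es/r)^{-\varepsilon r}\to0$. The sets visited by the genie run are independent of the incorrect atoms. The probability that all the $\cG_\cJ$ hold and that an incorrect atom reaches $t_\cJ$ at one of these sets is therefore at most
\[
n\sum_r\EE\max_{|\cJ|=r}\rho_\cJ\le n\sum_r\Big(\sum_{|\cJ|=r}\EE\rho_\cJ^q\Big)^{1/q}\le3n\,2^{s/q}\sum_r(nr)^{-1-\varepsilon}=O(n^{-\varepsilon/2}).
\]
Outside these events, the algorithm coincides with the genie run.

It suffices to prove \eqref{eq:claim} along a subsequence of an arbitrary sequence of sets $\cJ$. Let $a_{(1)}\ge\dots\ge a_{(r)}$ be the powers in $\cJ$, and set
\[
\omega=\min(s/L,K/L,L)^{1/10}\to\infty,\qquad h_0=\lfloor\omega x_r/K\rfloor,\qquad h_1=\min(r,\lceil\omega s/L\rceil).
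\]
Then $h_0<h_1=o(m)$. Let $\cH_0$ consist of the $h_0$ strongest atoms of $\cJ$, and let $A_0$ be their total power. For any matrix $A$ independent of atom $0$, with $\PP'$-probability $1-O(n^{-10})$,
\begin{equation}\label{eq:quad}
\|A\T\bth_0\|^2\le C(\|A\|\F^2+L\|A\|^2)/m .
\end{equation}
For $A=U_{\cH_0}X^{\cH_0}$, this is at most $CKA_0L/m$ on $\cG$.

\emph{Step 1: a few atoms dominate.} Suppose that $h_0\ge1$ and $A_0>\omega h_0(1+a_{(h_0+1)})$. Take $\cH=\cH_0$ and $a=a_{(h_0+1)}$. Since $h_0L/m\to0$, Lemma~\ref{lem:wrong}(i) and \eqref{eq:quad} give $M_0^\cJ=o(A_0/h_0)$ with $\PP'$-probability $1-O(n^{-10})$.

For the correct atoms, write $U_\cH\T Y=T+U_\cH\T R_1$ with $T=U_\cH\T U_\cH X^\cH$. On (G1), any vectors $\bx,\hat\bx$ satisfy $\hat\bx\T U_\cH\T U_\cH\bx\ge\frac{c_1}2(\|\bx\|^2-(C_1/c_1)^2\|\bx-\hat\bx\|^2)$. Hence (G3) gives
\[
cA_0\le\sum_{j\in\cH}\sum_kw_k\sqrt{a_j}\,\hat\Xi_{j,k}T_{j,k}\le C\sqrt{A_0}\Big(\sum_{j\in\cH}N(T^{\{j\}})^2\Big)^{1/2}.
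\]
Outside an event of probability $2e^{-x_r}$, we have $\|U_\cH\T R_1\|\F^2\le C(1+a)(h_0K+x_r)=o(KA_0)$. Since $M_j^\cJ\ge N(Y\T\bu_j)^2$, it follows that $\max_{j\in\cH}M_j^\cJ\ge cA_0/h_0$. Half of this value serves as $t_\cJ$.

\emph{Step 2: the incorrect atoms in all other cases.} Let $h$ maximize $a_{(i)}\sqrt i$ over $h_0<i\le h_1$. Let $a=a_{(h)}$, and let $\cH$ consist of the $h$ strongest atoms. Then
\begin{equation}\label{eq:choice}
x_r/h\le K/\omega,\qquad a\ge a_{\min}\sqrt{h_1/h},\qquad a_{(i)}\le a\sqrt{h/\min(i,h_1)}\quad(i>h_0).
\end{equation}
We show that $\cH$ barely affects an incorrect atom. Outside Step 1, $A_0\le\omega h_0+\omega a\sqrt{hh_0}$. Since $a\ge c\sqrt{L/K}$, this gives $A_0L/m\le Ca\omega^2\sqrt{L/K}=o(a)$. By (G2) and \eqref{eq:choice}, $\|X^{\cH\setminus\cH_0}\|\F^2\le CaKh$. Splitting the ranks $i$ into dyadic blocks gives likewise $\|X^{\cH\setminus\cH_0}\|^2\le Ca(K\sqrt h+hL)$. As $h\le2\omega s/L$, \eqref{eq:quad} yields
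\[
\|(U_\cH X^\cH)\T\bth_0\|^2=o(aK).
\]
The last bound of \eqref{eq:claim} therefore holds for some
\begin{equation}\label{eq:level}
t_\cJ=\Lambda(\bar\alpha)+\tau\sqrt{2\ell_r}+o(a).
\end{equation}
Indeed, if $a\ge c$, we use the first bound of Lemma~\ref{lem:wrong}(i) and the fact that $\beta_0=o(1)$ w.o.p. If $a\to0$, we use its second bound, followed by Lemma~\ref{lem:wrong}(ii) with $\Delta=\bar g\bar\alpha+o(a)$.

\emph{Step 3: the correct atoms when $x_r/h=o(s)$.} We have $x_r/h_1\le(1+\varepsilon)\log(s/r)+o(L)$. Since $n\ge s$, concavity of the square root gives
\[
\sqrt{\log(s/r)}+\sqrt{\log(nr)}\le\sqrt{\log s}+\sqrt{\log n}.
\]
With \eqref{eq:choice} and $a_{\min}\ge(1+\varepsilon)\gamma$, we obtain
\begin{equation}\label{eq:budget}
\tau\sqrt{2x_r/h}+\tau\sqrt{2\ell_r}\le\frac{a\tau}{a_{\min}}\big(\sqrt{2x_r/h_1}+\sqrt{2\ell_r}\big)\le\frac{1+o(1)}{\sqrt{1+\varepsilon}}\,b\bar ga .
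\end{equation}
Thus Lemma~\ref{lem:correct} applies with $x=x_r$. If $a\to0$, then $\Lambda(\bar\alpha+b_ra)-\Lambda(\bar\alpha)\ge(1-o(1))b\bar ga$. If $a\ge c$, this difference is at least $ca$, while the left-hand side of \eqref{eq:budget} is $o(1)$. In both cases, the best correct metric exceeds \eqref{eq:level}.

\emph{Step 4: the correct atoms when $x_r/h\ge cs$.} Now $h=O(1)$, $r\ge cs$, and $h_1\ge\omega s/L$. By \eqref{eq:choice}, we have $s=o(K)$, $\bar\alpha=o(a)$, and $\tau\sqrt s=o(a)$. In particular, $t_\cJ=1+o(a)$. Take $j\in\cH$. On (G1), $B_j\ge c_1$, so that $\langle\bth_j,\by_k\rangle$ has conditional variance $1+g_k\alpha$ with $\alpha\ge c_1a$. Outside an event of probability $Ce^{-2s}$, concentration gives $B_j\ge1-Cs/m$ and $N(Y\T\bth_j)^2\ge\Lambda(\alpha)(1-C\sqrt{s/K})$. Since $\sqrt{s/K}+\chi s/m=O(\tau\sqrt s)$,
\[
M_j^\cJ\ge(1+ca)\max(c,1-o(a)).
\]
This exceeds $t_\cJ$ whether $a$ is bounded or tends to infinity, which proves \eqref{eq:claim}.
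\end{proof}

\subsection{Failure below the threshold}

Fix $\varepsilon\in(0,1)$. Set $\eta=\varepsilon/4$ and $a=(1-\varepsilon)\gamma$, and fix a set $\cW\subset\cS$ of $s'=\lceil s^{1-\eta}\rceil$ \emph{weak} atoms. Until Theorem~\ref{thm:flat}, the symbols $Q,\bu_j,B_j,\beta_j,\bth_j$ refer to $\cJ=\cW$. The fluctuation of atom $j$ is measured by
\[
\zeta_j:=\chi\beta_j+2\big(N(E\T\bth_j)-1\big).
\]
Both terms are $O(\gamma)$ w.o.p., by Lemma~\ref{lem:geo}(i) and concentration.

\begin{lem}\label{lem:stab}
Let $(y_k,z_k)$, $k\le K$, be independent Gaussian pairs with $z_k\sim\mathcal N(0,1)$. Assume that $\max_k\operatorname{Var}(y_k-z_k)=o(1)$ and $\|\EE\by\|^2=o(K)$. Then, w.o.p.,
\[
N(\by)=(\EE N(\by)^p)^{1/p}+N(\bz)-1+o(\gamma).
\]
The first term on the right equals $\EE N(\by)+O(K^{-1/2})$.
\end{lem}
\begin{proof}
After centering, $|y_k|^p-|z_k|^p$ is the sum of a subexponential variable of norm $o(1)$ and a subgaussian variable of norm $O(|\EE y_k|)$. By Bernstein's inequality, $N(\by)^p-\EE N(\by)^p=N(\bz)^p-1+o(\sqrt{L/K})$ w.o.p. Both sides are $O(\sqrt{L/K})$ and $\EE N(\by)^p\to1$, so we may linearize the $p$th root. The last assertion follows from concentration.
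\end{proof}

\begin{lem}\label{lem:ext}
For $cL\le\ell\le2L$, we have $\PP(\pm\zeta_j\ge\tau\sqrt{2\ell})=e^{-\ell+o(L)}$. If $\cW'\subseteq\cW$ is fixed and $|\cW'|\ge s'/6$, then, w.h.p.,
\[
\min_{j\in\cW'}\zeta_j\le-\tau\sqrt{2\log s'}+o(\gamma),\qquad \max_{i\notin\cS}\zeta_i\ge\tau\sqrt{2L}-o(\gamma).
\]
\end{lem}
\begin{proof}
W.o.p., $\zeta_j$ is within $O(\gamma^2)$ of $\chi\beta_j+\frac2p(N(E\T\bth_j)^p-1)$. This is a sum of independent terms. By Lemma~\ref{lem:geo}(i) and $s'=o(s)$, its cumulant generating function is $(1+o(1))\lambda^2\tau^2/2$ for $\lambda=O(\sqrt L/\tau)$. The G\"artner--Ellis theorem gives the tails.

Gram--Schmidt orthonormalization of $o(m)$ of the $\bth_j$ moves each of them by $o(1)$ w.o.p. By Lemma~\ref{lem:stab}, it moves each $\zeta_j$ by $o(\gamma)$ w.o.p. The resulting variables are i.i.d., with the law of $\zeta_j$. The bound on the minimum follows; if $\log s'=o(L)$, one atom suffices.

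For the maximum, condition on $Q$, fix $\delta\in(0,1)$, and let $\rho(E)=\PP'(\zeta_0\ge\tau\sqrt{2(1-\delta)L})$. Then $\EE\rho=n^{-1+\delta+o(1)}$. The previous paragraph, applied to two atoms, gives $\EE\rho^2\le n^{-2+2\delta+o(1)}$. By the Paley--Zygmund inequality, the set $\{E:\rho(E)\ge n^{-1+\delta/2}\}$ has probability $n^{-o(1)}$. By concentration, $E$ is w.h.p.\ within Frobenius distance $o(\sqrt L)$ of this set, and such a displacement changes $\zeta_0$ by $o(\gamma)$. There are at least $n/2$ conditionally independent incorrect atoms, so one of them reaches $\tau\sqrt{2(1-\delta)L}-o(\gamma)$ w.h.p. Finally, $\delta$ is arbitrary.
\end{proof}

We must now show that an atom with very low $\zeta_j$ is still waiting at the last iteration. A union bound cannot show this, because such atoms are rare and the selection order depends on them. We slightly randomize the powers, so that $\zeta_j$ becomes almost independent of the order in which the \emph{other} atoms are picked.

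\begin{lem}\label{lem:last}
Let $\chi=1$, and let the $\log(a_j/a)$, $j\in\cW$, be independent and uniform on $[0,\sqrt\gamma]$. W.h.p., the last atom $j^*$ of the genie run started from $\cJ=\cW$ satisfies
\[
\zeta_{j^*}\le-\tau\sqrt{2(1-2\eta)\log s}+o(\gamma).
\]
\end{lem}
\begin{proof}
If $\log s=o(L)$, Lemma~\ref{lem:ext} and a union bound give $\max_{j\in\cW}\zeta_j\le o(\gamma)$ w.h.p., which suffices. We thus assume that $\log s\ge cL$, and set $\delta=s^{-\eta/10}$.

Write $\Theta=\Theta_\cW$ and $QY=\Theta\tilde X+QE$, where $\tilde X_{j,k}=\sqrt{a_jB_j}\,\Xi_{j,k}$. For $j\in\cJ\subseteq\cW$, let $\bth_j^\cJ$ be the component of $\bth_j$ orthogonal to the range of $\Theta_{\cW\setminus\cJ}$. Then $M_j^\cJ=(B_j/b_{|\cJ|})N(Y\T\bth_j^\cJ)^2$. Define
\[
\bff_j^\cJ=\bth_j^\cJ-\bth_j^{\{j\}},\qquad \bz_j=E\T\bth_j^{\{j\}}/\|\bth_j^{\{j\}}\|,\qquad \zeta_j'=\beta_j+2(N(\bz_j)-1).
\]
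The variable $\zeta_j'$ has the law of $\zeta_j$. By Lemma~\ref{lem:stab}, $\zeta_j'=\zeta_j+o(\gamma)$ w.o.p.

\emph{Step 1: independence.} Let $\cF_j$ be generated by $Q$, $\Theta$, $\Xi$, all the products $a_iB_i$, the $B_i$ with $i\in\cW\setminus\{j\}$, and the projection of $E$ onto the range of $\Theta_{\cW\setminus\{j\}}$. The \emph{$j$-chain} is the sequence of sets $\cJ$ visited by the genie run when $j$ is withheld until the end. It is $\cF_j$-measurable, and it agrees with the genie run until the latter picks $j$.

Let $\cI_j\in\cF_j$ be the event $\log(a_jB_j/(ab_{s'}))\in[\sqrt\gamma/3,2\sqrt\gamma/3]$. On $\cI_j$, the law of $B_j$ given $\cF_j$ is its original law conditioned on an interval. This interval contains $\{|\log(1+\beta_j)|\le\sqrt\gamma/3\}$, which holds w.o.p. Also, $\bz_j$ is independent of $(\cF_j,B_j)$. Hence, on $\cI_j$,
\begin{equation}\label{eq:indep}
\PP(\zeta_j'\le t\,|\,\cF_j)=\PP(\zeta_j\le t)+O(n^{-10})\quad\text{for all }t.
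\end{equation}

\emph{Step 2: few atoms are irregular.} Say that $j$ is \emph{regular} at $\cJ$ if the following four $\cF_j$-measurable conditions hold:
\begin{gather*}
\big|\|\bth_j^\cJ\|^2-b_{|\cJ|}/b_{s'}\big|\le\delta\gamma,\qquad
\|(\Theta\tilde X)\T\bff_j^\cJ\|^2\le\delta\gamma K,\qquad \|E\T\bff_j^\cJ\|^2\le\delta K,\\
\big|\EE[N(Y\T\bth_j^\cJ)|\cF_j]-\EE[N(Y\T\bth_j^\cJ)|\Phi,X]\big|\le\delta\gamma .
\end{gather*}
We show that the following holds w.o.p. For every $r$ and every chain $\cW\supseteq\cJ_r\supset\dots\supset\cJ_1$ with $|\cJ_l|=l$, at most $4\lfloor\delta r\rfloor$ atoms are irregular at some set of the chain.

Put $h=\lfloor\delta r\rfloor+1$ and $x=20rL\le20hL/\delta$. Fix the chain, $h$ distinct atoms $j$, and for each of them a set $\cJ(j)\ni j$ of the chain. There are at most $n^{3r}$ choices. W.o.p., $G:=\Theta\T\Theta$ satisfies $\|G-I\|\le C\delta^5$. It suffices to bound by $Ce^{-x}$ the probability that this event holds and that all $h$ atoms violate the same condition. Order $\cW$ so that every $\cW\setminus\cJ_l$ is an initial segment.

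Revealing the atoms in this order shows that the $\|\bth_j^{\cJ(j)}\|^2$ are independent Beta variables. The computation in Lemma~\ref{lem:geo}(i) bounds their centered cumulant generating functions by $C\lambda^2s'/m^2$. With $\lambda=\pm m/(\delta^3\sqrt s)$, each violates the first condition with probability at most $\exp(-\delta^{-2})$. This suffices, because $h\delta^{-2}\ge x$.

For the other conditions, let $F$ have columns $\bff_j^{\cJ(j)}$. We claim that $\|F\|\le\delta^4$. The matrix with columns $\bth_j-\bth_j^{\{j\}}$ is $\Theta(I-G^{-1}\operatorname{diag}(G^{-1})^{-1})$, whose norm is $O(\delta^5)$. Next, $\bth_j-\bth_j^{\cJ(j)}=P_{t(j)}\bth_j$, where $P_t$ projects onto the span of the first $t$ vectors and $t(j)<j$. As in the Rademacher--Menshov argument, we write $P_{t(j)}$ as a sum of $O(\log s)$ projectors $P_I=P_{t_2}-P_{t_1}$ over dyadic intervals $I=(t_1,t_2]$. The bound on $G-I$ gives $\sum_{j>t_2}\langle\bth_j,P_I\bz\rangle^2\le C\delta^{10}\|P_I\bz\|^2$ for every $\bz$. By the Cauchy--Schwarz inequality,
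\[
\sum_j\langle\bth_j,P_{t(j)}\bz\rangle^2\le C\delta^{10}\log s\sum_I\|P_I\bz\|^2\le C\delta^{10}(\log s)^2\|\bz\|^2 ,
\]
which proves the claim.

Outside an event of probability $Ce^{-x}$, concentration now gives $\|E\T F\|\F^2\le C\delta^8(hK+x)<\delta hK$, and likewise $\|(\Theta\tilde X)\T F\|\F^2<\delta\gamma hK$. The left-hand side of the fourth condition depends on $E$ only through $E\T\bff_j^\cJ$. Its sum over the $h$ atoms is $C\delta^4\sqrt{h/K}$-Lipschitz in $E$ and has mean at most $C\delta^4h/\sqrt K$. Outside an event of probability $2e^{-x}$, this sum is at most $C\delta^4\sqrt{hx/K}<h\delta\gamma$. This completes Step 2.

\emph{Step 3: the metric of a regular atom.} Let $j$ be regular at a set $\cJ$ of the $j$-chain. The signal part of $Y\T\bth_j^\cJ$ is $\|\bth_j^{\{j\}}\|^2(\tilde X^{\{j\}})\T+(\Theta\tilde X)\T\bff_j^\cJ$. W.o.p., we have $\|\bth_j^{\{j\}}\|=1-o(1)$ and, by Bernstein's inequality,
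\[
\|\tilde X^{\{j\}}\|^2=O(\gamma K),\quad \textstyle\sum_kw_k\tilde X_{j,k}^2=b\bar ga+o(\gamma),\quad \sum_kw_k\min(\tilde X_{j,k}^2,\tilde X_{j,k}^4)=o(\gamma).
\]
By \eqref{eq:shift}, the second expectation in the fourth condition is then $\|\bth_j^\cJ\|+b\bar ga/2+o(\gamma)$. We apply Lemma~\ref{lem:stab} to $(Y\T\bth_j^\cJ,\bz_j)$ conditionally on $\cF_j$, and obtain
\begin{equation}\label{eq:reg}
M_j^\cJ=1+b\bar ga+\zeta_j'+o(\gamma).
\end{equation}
With probability $1-O(n^{-8})$, this holds for all such pairs $(j,\cJ)$. Moreover, Lemma~\ref{lem:correct} with $\cH=\cJ$ and $x=r\log(es'/r)+12L$ shows that, w.o.p.,
\begin{equation}\label{eq:top}
\max_{i\in\cJ}M_i^\cJ\ge1+b\bar ga-\tau\sqrt{2\log(s'/r)}-o(\gamma)\quad\text{for all }\cJ\subseteq\cW\text{ with }|\cJ|=r\ge1/\delta .
\end{equation}

\emph{Step 4: most atoms are regular along their own chain.} Let $r_j$ be the largest size of a set of the $j$-chain at which $j$ is irregular, with $r_j=0$ if there is none. It is $\cF_j$-measurable. On the event of Step 2, either $r_j=0$ or $r_j\ge1/\delta$. Fix $1\le r\le s'$, and suppose that
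\[
r\le r_j<2r\qquad\text{and}\qquad \zeta_j'\le-\tau\sqrt{2\log\big(s'/(r\delta^{1/2})\big)} .
\]
By \eqref{eq:reg} and \eqref{eq:top}, the genie run does not pick $j$ while more than $r_j$ atoms remain. Thus $j$ is irregular at a set of size less than $2r$ of the genie run itself. By Step 2, this happens for at most $8\delta r$ atoms. We take expectations, using \eqref{eq:indep} and Lemma~\ref{lem:ext}:
\[
\frac r{s'}\,\delta^{1/2+o(1)}\sum_j\PP(\cI_j,\ r\le r_j<2r)\le8\delta r+O(n^{-7}).
\]
Summing over dyadic values of $r$ gives $\sum_j\PP(\cI_j,\ r_j>0)\le s'\delta^{1/2+o(1)}$.

\emph{Step 5: conclusion.} Let $t=\tau\sqrt{2\log(s'\delta^{1/4})}\ge\tau\sqrt{2(1-2\eta)\log s}$. By \eqref{eq:indep} and Step 4, the expected number of atoms satisfying $\cI_j$, $r_j>0$, and $\zeta_j'\le-t$ is at most $\delta^{1/4+o(1)}\to0$. Let $\cW'$ consist of the atoms with $\log(a_j/a)\in[0.4\sqrt\gamma,0.6\sqrt\gamma]$. It is independent of $(\Phi,E)$. W.h.p., it has at least $s'/6$ elements, all of which satisfy $\cI_j$. By Lemma~\ref{lem:ext}, there is thus w.h.p.\ an atom $j$ with $\zeta_j'\le-t$ and $r_j=0$.

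By \eqref{eq:reg} and \eqref{eq:top}, this atom is picked from a set $\cJ$ of size less than $1/\delta$. By Step 2, all the atoms of $\cJ$ are regular there. Since $M_{j^*}^\cJ\le M_j^\cJ$, \eqref{eq:reg} gives $\zeta_{j^*}'\le-t+o(\gamma)$.
\end{proof}

\begin{thm}\label{thm:low}
Let $p\in\{1,2\}$, $\chi=1$, and $\varepsilon\in(0,1)$. There are deterministic powers with $a_{\min}\ge(1-\varepsilon)\gamma$ for which SOMP fails w.h.p.
\end{thm}
\begin{proof}
Draw the weak powers as in Lemma~\ref{lem:last}, and give the other correct atoms the powers $A,A^2,A^3,\dots$. Let $j$ be the strongest of these not yet picked. For fixed $n$ and $A\to\infty$, the metrics become proportional to $\langle\bphi_i,Q_t\bphi_j\rangle^2$. Along the order of decreasing powers, w.h.p., all these inner products are $o(1)$ for $i\ne j$ and at least $c_1$ for $i=j$. If $A=A(n)$ is large enough, SOMP therefore picks $\cS\setminus\cW$ first w.h.p. The later metrics do not depend on $A$.

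Fix $j\in\cW$, and let $i=j$ or $i\notin\cS$. W.o.p., projecting $\bth_i$ orthogonally to $\Theta_{\cW\setminus\{j\}}$ moves it by $o(1)$ and leaves the squared norm $b_1/b_{s'}+O((\sqrt{s'L}+L)/m)=b_1/b_{s'}+o(\gamma)$. The squared inner product of its new direction with $\bu_j$ is $b+o(1)$ if $i=j$, and $o(1)$ otherwise. By Lemma~\ref{lem:stab} and a union bound, w.h.p., all such pairs satisfy
\[
M_i^{\{j\}}=1+\zeta_i+1_{\{i=j\}}\,b\bar ga+o(\gamma).
\]
If SOMP succeeds, its last pick is $j^*$. By Lemmas~\ref{lem:ext} and~\ref{lem:last}, however, w.h.p.,
\[
\max_{i\notin\cS}M_i^{\{j^*\}}-M_{j^*}^{\{j^*\}}\ge(1-2\eta)b\bar g\gamma-b\bar ga-o(\gamma)>0 .
\]
Some value of the weak powers has a failure probability at least as large as the average.
\end{proof}

The same extreme atoms also defeat the maximum likelihood decoder. Let
\[
\gamma_{\mathrm{opt}}:=\frac{2(\sqrt{\log n}+\sqrt{\log s})}{(1-s/m)\,(\sum_k\sigma_k^{-4})^{1/2}},
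\]
which is the value of $\gamma$ for $p=2$, $\chi=0$, and $w_k=g_k/\|g\|_1$.

\begin{thm}\label{thm:it}
Let $\varepsilon\in(0,1)$. With these weights, normalized $2$-SOMP succeeds w.h.p.\ whenever $a_{\min}\ge(1+\varepsilon)\gamma_{\mathrm{opt}}$. Conversely, every decoder $\hat\cS(\Phi,Y)$ fails w.h.p.\ for some support of size $s$ and some powers with $a_{\min}\ge(1-\varepsilon)\gamma_{\mathrm{opt}}$.
\end{thm}
\begin{proof}
The first part is Theorem~\ref{thm:up}. For the second, reveal $\cS\setminus\cW$ to the decoder and give its atoms the power $A$. Draw $\cW$ uniformly among the other atoms, with power $a$. For fixed $n$ and $A\to\infty$, the coordinates of $(I-Q)Y$ in the basis $\Phi_{\cS\setminus\cW}$ can be replaced by $X^{\cS\setminus\cW}$, at a vanishing cost in total variation. This matrix is independent of $(\cW,\Phi,QY)$. It therefore suffices to show that maximum likelihood decoding from $(\Phi,QY)$ fails w.h.p.

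Fix $j\in\cW$, and let $i=j$ or $i\notin\cS$. Put $\Sigma_k=I+g_ka\sum_{l\in\cW\setminus\{j\}}\bu_l\bu_l\T$, which is $I+O(\gamma)$ on (G1). The log-likelihood ratio of $(\cW\setminus\{j\})\cup\{i\}$ against $\cW\setminus\{j\}$ is
\[
\mathcal L_{ij}=\frac12\sum_k\Big[\frac{\kappa_kt_k^2}{1+\kappa_k}-\log(1+\kappa_k)\Big],\qquad
\kappa_k=g_ka\,\bu_i\T\Sigma_k^{-1}\bu_i,\quad t_k=\frac{\bu_i\T\Sigma_k^{-1}Q\by_k}{(\bu_i\T\Sigma_k^{-1}\bu_i)^{1/2}} .
\]
W.o.p.\ over $\Phi$, we have $\kappa_k=(1+o(1))g_kab$, and the variance of $t_k$ is $1+\kappa_k$ if $i=j$ and $1+o(\gamma)$ otherwise. Since $K\gamma^2\asymp L$, the conditional mean of $\mathcal L_{ij}$ is $\pm a^2b^2\|g\|^2/4+o(L)$, with the plus sign for $i=j$. Moreover, $t_k-\langle\bth_i,\be_k\rangle$ has variance $o(1)$. By Bernstein's inequality, the centered part of $\mathcal L_{ij}$ is w.o.p.
\[
\tfrac12ab\textstyle\sum_kg_k(\langle\bth_i,\be_k\rangle^2-1)+o(L)=\tfrac12ab\|g\|_1\zeta_i+o(L).
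\]
Thus, w.h.p., $\mathcal L_{ij}-\mathcal L_{jj}=\frac12ab\|g\|_1(\zeta_i-\zeta_j-b\bar ga)+o(L)$ for all $j\in\cW$ and $i\notin\cS$. By Lemma~\ref{lem:ext}, this is positive for some pair. Exchanging that pair increases the likelihood.
\end{proof}

The powers in Theorem~\ref{thm:low} have a large dynamic range. The last result shows that the wall does not depend on this.

\begin{thm}\label{thm:flat}
Let $p\in\{1,2\}$, $\chi=1$, and $Ks/m^2\to\infty$. There is a constant $c>0$ such that SOMP fails w.h.p.\ for any powers with $\max_ja_j\le c\gamma$.
\end{thm}
\begin{proof}
Let $a_+=\max_ja_j\le\gamma$, and note that $\sqrt{L/K}=o(\gamma)$. Let the genie run pick $j_r$ from the set $\cJ_r$ of size $r$, and let $B_{j_r},\beta_{j_r},\bth_{j_r}$ refer to $\cJ_r$. The product $\prod_rB_{j_r}=\det\Phi_\cS\T\Phi_\cS$ does not depend on the order. In a fixed order, the $\beta$'s are independent and centered, with variances at most $\tau^2$. Hence $\sum_r\log(1+\beta_{j_r})\le o(s\gamma)$ w.h.p.

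For each of the $s!$ orders, the $\bth_{j_r}$ are orthonormal. On (G1), $s^{-1}\sum_rN(Y\T\bth_{j_r})$ is thus $C/\sqrt{sK}$-Lipschitz in $(\Xi,E)$, with mean at most $1+Ca_+$. A union bound over the orders gives, w.h.p.,
\begin{equation}\label{eq:det}
s^{-1}\textstyle\sum_r\log M_{j_r}^{\cJ_r}\le Ca_++o(\gamma).
\end{equation}

For each $\cJ$, the function $\EE'|N(Y\T\bth_0)-1|$ is $C/\sqrt{Km}$-Lipschitz in $(\Xi,E)$ and has mean at most $C(a_++K^{-1/2})$. W.h.p., it is at most $Ca_++o(\gamma)$ for all $2^s$ sets. By Markov's inequality, $N(Y\T\bth_0)\ge1-Ca_+-o(\gamma)$ with $\PP'$-probability at least $1/2$, independently of $\beta_0$. We have $\PP(\beta_0\ge-2\tau)\ge3/4$ for every $r$. For $r\le s/2$, Lemma~\ref{lem:geo}(i) and the G\"artner--Ellis theorem give $\PP(\beta_0\ge c_2\gamma)\ge n^{-1/2}$ for some $c_2>0$. Hence, w.h.p., for all $r$,
\[
\max_{i\notin\cS}\log M_i^{\cJ_r}\ge c_2\gamma\,1_{\{r\le s/2\}}-Ca_+-o(\gamma).
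\]
If $a_+\le c\gamma$ with $c$ small, success would contradict \eqref{eq:det}.
\end{proof}

\section{Related work}\label{sec:rel}

The closest guarantee is that of \cite{noise}, which concerns $1$-SOMP with deterministic $\Phi$ and $X$. Let $\Gamma>1$ bound from below the ratio of the best correct to the best incorrect noiseless metric, and let $\delta_s$ be the restricted isometry constant. With the correlation bound of \cite{corr}, the failure probability is at most a combinatorial factor times $\exp(-\Delta^2/(8\|\sigma\|^2))$, provided that, in the original units,
\[
\Delta:=\Big(1-\frac1\Gamma\Big)\frac{1-\delta_s^2}{1+\sqrt s\,\delta_s}\,\min_{j\in\cS}\sum_k|X_{j,k}|-\sqrt{2/\pi}\,\|\sigma\|_1>0 .
\]
This result is nonasymptotic and covers matrices and signals that ours do not. In our model with $\sigma_k=\sigma$, however, it needs $a_{\min}\ge(1-o(1))\sigma^2$ for every $K$. At bounded SNR, it also needs $K$ of order at least $s+\log n$. The same paper names the unequal norms of the projected atoms as one of two possible causes of an SNR floor. Equation~\eqref{eq:main} confirms this mechanism and gives its size.

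For Gaussian coefficients, the failure bounds of \cite{grsv,er} carry a factor $2^s$. For $K=1$, the sufficient condition of \cite{fr} assumes that the SNR tends to infinity. Subspace variants of SOMP are analyzed in \cite{kly,de}, and \cite{de} shows that normalization matters for noiseless recovery at full rank.

Information-theoretic limits with a common matrix are given in \cite{jr} for fixed $s$ and $K$. The order of the optimal $K$ is found in \cite{rmt} for $m<s/2$, with an independent matrix for each signal. The factor $\sqrt{\log n}+\sqrt{\log s}$ is familiar from variable selection in sequence models \cite{bnst,bs}, and group sparsity in such models is studied in \cite{bmnt}. The factor $1-s/m$ is the near--far resistance of multiuser detection \cite{verdu}. The term ``SNR wall'' comes from \cite{ts}, where the wall is caused by an uncertain noise level. We know of no earlier result that identifies the threshold of SOMP, or that proves a greedy algorithm exactly optimal in this regime.

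\section{Comparison with related works \& Discussions}\label{sec:disc}

For equal noise variances, the loss of $p$-SOMP with respect to the best decoder is
\[
\frac{\gamma}{\gamma_{\mathrm{opt}}}=\sqrt{\nu_p+\frac{Ks}{m(m-s)}} .
\]

\subsection{Case 1: Fixed SNR}
Since $\gamma\to0$, SOMP succeeds at any fixed SNR, however low, under \eqref{eq:A} alone. It suffices that $m\ge(1+c)s$ and that $s$ and $K$ be large compared with $\log n$. For random atoms, neither an SNR floor of order one nor a number of measurement vectors proportional to $s$ is necessary.

\subsection{Case 2: $K\ll m^2/s$}
Here $2$-SOMP is asymptotically optimal among all decoders. The $\ell_1$ metric needs $\pi-2\approx1.14$ times as many measurement vectors, which is a loss of $0.29$ dB. This is the classical efficiency ratio between the standard deviation and the mean absolute deviation.

\subsection{Case 3: $K\gg m^2/s$}
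The optimal threshold keeps decreasing with $K$, while that of SOMP settles at
\[
\frac{\gamma}{\sigma^2}\sim\frac{2\sqrt{sm}\,(\sqrt{\log n}+\sqrt{\log s})}{(m-s)^{3/2}}
\]
for both metrics. When $s$ is proportional to $m$, this saturation starts at $K$ of order $m$.

\subsection{Case 4: Unequal noise variances}
By \eqref{eq:gamma}, the best weights for SOMP minimize $(\nu_p\|w\|^2+\varrho\|w\|_1^2)/\langle w,g\rangle^2$ over $w\ge0$, where $\varrho=s/(m(m-s))$. The optimality conditions give
\[
w_k\propto(\sigma_k^{-2}-\lambda)_+,\qquad \nu_p\lambda=\varrho\textstyle\sum_k(\sigma_k^{-2}-\lambda)_+ .
\]
Whenever these weights satisfy \eqref{eq:A}, they solve the weighting problem of \cite{ns} in our model. Measurement vectors with $\sigma_k^{-2}\le\lambda$ should then be discarded, whereas the normalized algorithm benefits from all of them.

\medskip
Our thresholds are worst-case over the powers. For exactly equal powers, Theorems~\ref{thm:up} and~\ref{thm:flat} determine the wall only up to a constant factor. The regimes $K=O(\log n)$ and $s=O(\log n)$ are not covered.

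\end{document}
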